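# A Short Proof of the Generalized Discrepancy Guarantee for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Cortes, Mohri and Muñoz Medina (2014), which bounds the distance between an adapted hypothesis and the ideal one in terms of the generalized discrepancy. The earlier proofs of such bounds derive an optimality inequality for each of two objectives and add them. We show that one inequality suffices, provided that it is written for the objective with the larger minimum. The proof takes two displays and uses no gradient, sub-gradient or Bregman divergence. It yields a slightly stronger inequality with the same constants, which are optimal. We also make precise the Lipschitz condition on which the theorem depends.

## 1 Introduction

In *domain adaptation*, a predictor is trained with labels from a source domain and evaluated on a target domain, for which the learner typically sees only unlabeled points. A natural benchmark is the hypothesis that the learner would have returned had those points been labeled. The theoretical question is how far from this ideal hypothesis an adaptation algorithm can be.

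One line of work answers the question through the *discrepancy* of Mansour et al. (2009), which extends the $d_A$-distance used by Ben-David et al. (2006) to general losses. Mansour et al. (2009) and Cortes and Mohri (2014) proved guarantees for kernel-based regularization with a fixed reweighting of the source sample. These motivate the discrepancy minimization (DM) algorithm. Cortes, Mohri and Muñoz Medina (2014), henceforth CMM, let the weights depend on the hypothesis and introduced the *generalized discrepancy*. Their main theorem is the inequality

$$
\lambda\|h^*-h_{\mathsf U}\|_K^2\;\le\;\mu\, d_\infty^{\widehat P}(f_P,H'')+\mathrm{DISC}(\widehat P,\mathsf U), \tag{1}
$$

whose terms are defined below. Their algorithm, GDM, chooses the weights that minimize its right-hand side. A journal version appeared later (Cortes et al., 2019), and the area is surveyed by Redko et al. (2020). Our statements and comparisons refer to the 2014 version.

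We present a proof of (1) that uses the convexity and the optimality of only one of the two objectives involved, and that compares their values at a single hypothesis. It relies on no external result. It also applies directly to non-differentiable losses such as the absolute loss.

One point about the assumptions needs care. CMM state a Lipschitz condition in the first argument of the loss, but their proof applies it to the second. We assume the condition that their proof uses. For every loss that depends only on the residual, including all the $L_p$ losses, we show that (1) also holds under the stated condition. For other losses, the stated condition alone does not imply (1), as a small example shows.

Section 2 fixes the notation. Section 3 reviews the existing arguments, explains the simplification and recalls the GDM objective. Section 4 proves the theorem and recovers the comparison with DM and the pointwise guarantees. Appendix A deals with the Lipschitz condition.

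## 2 Learning scenario

We keep the notation of CMM. The inputs belong to a set $\mathcal X$ and the labels to an interval $\mathcal Y\subseteq\mathbb R$. The source and target labeling functions are $f_Q,f_P\colon\mathcal X\to\mathcal Y$. The learner has a source sample labeled by $f_Q$, with empirical distribution $\widehat Q$, and an unlabeled target sample, with empirical distribution $\widehat P$.

The loss $L\colon\mathcal Y\times\mathcal Y\to\mathbb R_+$ is jointly convex, although the main theorem needs convexity only in the first argument. For a finitely supported weight function $\mathsf q\colon \mathcal X\to\mathbb R$, we write

$$
\mathcal L_{\mathsf q}(h,h')=\sum_x \mathsf q(x)\,L(h(x),h'(x)).
$$

Let $\mathbb H$ be the reproducing kernel Hilbert space of a positive semi-definite kernel $K$, with norm $\|\cdot\|_K$. The hypothesis set $H\subseteq\mathbb H$ is a convex set of $\mathcal Y$-valued functions, and minimizers are taken over $H$. In CMM, $H$ is a ball centered at the origin, and the objectives are minimized over $\mathbb H$ with minimizers taken to lie in $H$. These are also minimizers over $H$, so that setting is included.

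## 3 Algorithm and proof technique

Fix $\lambda\ge0$ and a convex function $g\colon H\to\mathbb R$, which stands in for the unknown target loss. The ideal objective and the adapted objective are

$$
F(h)=\lambda\|h\|_K^2+\mathcal L_{\widehat P}(h,f_P),\qquad G(h)=\lambda\|h\|_K^2+g(h). \tag{2}
$$

Let $h^*$ and $h_g$ be minimizers of $F$ and $G$. CMM consider the class $\mathcal A(H)$ of maps $\mathsf U$ that assign to each $h$ real weights $\mathsf U_h$ on the source sample, in such a way that $g(h)=\mathcal L_{\mathsf U_h}(h,f_Q)$ is convex. For that choice of $g$, the minimizer $h_g$ is the hypothesis $h_{\mathsf U}$ of (1).

### 3.1 Previous work

Let $\varepsilon=\sup_{h\in H}|F(h)-G(h)|$. The core of (1) is the estimate $\lambda\|h^*-h_g\|_K^2\le\varepsilon$. The proofs we know of estimates of this type pass through the two-sided inequality

$$
2\lambda\|h^*-h_g\|_K^2\le (F-G)(h_g)-(F-G)(h^*). \tag{3}
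$$

CMM obtain it from a gradient condition at $h^*$ and a sub-gradient condition at $h_g$, each paired with $h^*-h_g$. Mansour et al. (2009) add two Bregman divergences. They assume differentiability, and remark that a longer argument removes that assumption. Bousquet and Elisseeff (2002), in their study of stability, avoid derivatives by moving each minimizer toward the other and adding the two resulting inequalities.

The shortest route to (3) that we know uses the classical *quadratic growth* property: if $a$ minimizes $A=\lambda\|\cdot\|_K^2+(\text{a convex function})$, then $\lambda\|a-b\|_K^2\le A(b)-A(a)$ for all $b$. One applies it to $F$ and to $G$, adds, and regroups the four terms. Growth conditions are a standard tool in the perturbation analysis of minimizers (Bonnans and Shapiro, 2000).

There is also a familiar argument that applies quadratic growth to $F$ alone and then uses $F(h_g)-F(h^*)\le2\varepsilon$. It loses a factor of two, and so does not prove (1).

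### 3.2 Main idea

That factor is lost only because the objective is chosen in advance. Suppose that $F$ has the larger minimum, so that $F(h^*)\ge G(h_g)$. Then

$$
\lambda\|h^*-h_g\|_K^2\le F(h_g)-F(h^*)\le F(h_g)-G(h_g)\le\varepsilon .
$$

If $G$ has the larger minimum, we exchange the names. Thus the second optimality inequality, the second evaluation of $F-G$ and the passage through (3) can all be dropped.

The ingredients are not new. Our derivation of quadratic growth is the textbook one (Shalev-Shwartz and Ben-David, 2014, Lemma 13.5), and ordering two minima is the usual way to show that $|\min F-\min G|\le\varepsilon$. Our contribution is to observe that the same ordering gives (1) with its exact constant. We have not seen this in the adaptation literature, though so elementary a step may well have been used elsewhere.

### 3.3 Formulation of the GDM objective

The following construction, due to CMM, is needed only for Corollary 4. Let $H''\subseteq H$ be a non-empty convex set of surrogate labeling functions, and put

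$$
\ell_+(h)=\sup_{h''\in H''}\mathcal L_{\widehat P}(h,h''),\qquad \ell_-(h)=\inf_{h''\in H''}\mathcal L_{\widehat P}(h,h'').
$$

GDM is defined when $\ell_+$ is finite. It returns a minimizer $h_{\mathsf Q}$ of $G$ for $g=g_{\mathsf Q}:=\frac12(\ell_++\ell_-)$. This function is convex, since $\ell_+$ is a supremum of convex functions and $\ell_-$ is the partial infimum of a jointly convex function over a convex set.

## 4 Learning guarantees

We use two Lipschitz conditions, each required for all $h,h'\in H$, $x\in\mathcal X$ and $y,y'\in\mathcal Y$:

$$
|L(h(x),y)-L(h'(x),y)|\le\mu\,|h(x)-h'(x)|, \tag{4}
$$

$$
|L(h(x),y)-L(h(x),y')|\le\mu\,|y-y'|. \tag{5}
$$

Condition (4) is what CMM call $\mu$-admissibility. Their proof of (1) invokes (5), with $x\in\operatorname{supp}\widehat P$, $y=f_P(x)$ and $y'=h_0(x)$ for $h_0\in H''$. Our proof uses only these same instances. Appendix A relates the two conditions.

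### 4.1 Learning bounds and comparisons

**Definition 1 (generalized discrepancy, CMM).** For a non-empty set $H''\subseteq H$, let

$$
\mathrm{DISC}(\widehat P,g)=\sup_{h\in H,\;h''\in H''}\big|\mathcal L_{\widehat P}(h,h'')-g(h)\big|.
$$

When $g(h)=\mathcal L_{\mathsf U_h}(h,f_Q)$, this quantity is written $\mathrm{DISC}(\widehat P,\mathsf U)$.

The distance from $f_P$ to $H''$ on the target sample is measured by

$$
d_1^{\widehat P}(f_P,H'')=\inf_{h_0\in H''}\mathrm E_{\widehat P}|f_P-h_0|,\qquad
d_\infty^{\widehat P}(f_P,H'')=\inf_{h_0\in H''}\max_{\operatorname{supp}\widehat P}|f_P-h_0|.
$$

Since $d_1^{\widehat P}\le d_\infty^{\widehat P}$, the next theorem contains (1) for every $\mathsf U\in\mathcal A(H)$.

**Theorem 2.** *Assume (5). Let $g\colon H\to\mathbb R$ be convex, and let $h^*$ and $h_g$ minimize the objectives $F$ and $G$ of (2). Then, for every non-empty $H''\subseteq H$,*

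$$
\lambda\|h^*-h_g\|_K^2+\big|F(h^*)-G(h_g)\big|\;\le\;\mu\,d_1^{\widehat P}(f_P,H'')+\mathrm{DISC}(\widehat P,g).
$$

**Proof.** Call the two pairs $(F,h^*)$ and $(G,h_g)$ by the names $(A,a)$ and $(B,b)$, in the order for which $A(a)\ge B(b)$. For $0<t<1$, the minimality of $a$, the convexity of the loss term of $A$ and the identity $\|(1-t)a+tb\|_K^2=(1-t)\|a\|_K^2+t\|b\|_K^2-t(1-t)\|a-b\|_K^2$ give

$$
A(a)\le A\big((1-t)a+tb\big)\le(1-t)A(a)+tA(b)-\lambda t(1-t)\|a-b\|_K^2 .
$$

Subtracting $A(a)$, dividing by $t$ and letting $t\to0$ yields $\lambda\|a-b\|_K^2+A(a)\le A(b)$. The regularization terms cancel in $A(b)-B(b)$, so for any $h_0\in H''$,

$$
\begin{aligned}
\lambda\|a-b\|_K^2+\big[A(a)-B(b)\big]&\le A(b)-B(b)\\
&\le\big|\mathcal L_{\widehat P}(b,f_P)-\mathcal L_{\widehat P}(b,h_0)\big|+\big|\mathcal L_{\widehat P}(b,h_0)-g(b)\big|\\
&\le\mu\,\mathrm E_{\widehat P}|f_P-h_0|+\mathrm{DISC}(\widehat P,g),
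\end{aligned}
$$

where the last line is (5) and Definition 1. By the choice of names, the bracket equals $|F(h^*)-G(h_g)|$. Take the infimum over $h_0$. ∎

For completeness, we derive the two other guarantees of CMM. The arguments are theirs, in condensed form. The comparison with DM involves the quantities

$$
\eta_H(f_P,f_Q)=\min_{h_0\in H}\Big(\max_{\operatorname{supp}\widehat P}|f_P-h_0|+\max_{\operatorname{supp}\widehat Q}|f_Q-h_0|\Big),
$$

$$
\mathrm{disc}_{H''}(\widehat P,\mathsf q)=\sup_{h\in H,\;h''\in H''}\big|\mathcal L_{\widehat P}(h,h'')-\mathcal L_{\mathsf q}(h,h'')\big|.
$$

The DM bound of Cortes and Mohri (2014) is $\mu\,\eta_H(f_P,f_Q)+\mathrm{disc}_H(\widehat P,\mathsf q)$. Since $\mathrm{disc}_{H''}\le\mathrm{disc}_H$, the next result shows that (1) is at least as good for a suitable $H''$.

**Theorem 3 (CMM).** *Let $L(z,y)=|z-y|^p$ with $p\ge1$, and assume (5). Let $h_0^*$ attain $\eta_H(f_P,f_Q)$, and put $r=\max_{\operatorname{supp}\widehat Q}|f_Q-h_0^*|$. For a distribution $\mathsf q$ on the source sample, let $g_{\mathsf q}=\mathcal L_{\mathsf q}(\cdot,f_Q)$ and $H''=\{h''\in H: g_{\mathsf q}(h'')\le r^p\}$. Then $h_0^*\in H''$ and*

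$$
\mu\,d_\infty^{\widehat P}(f_P,H'')+\mathrm{DISC}(\widehat P,g_{\mathsf q})\le\mu\,\eta_H(f_P,f_Q)+\mathrm{disc}_{H''}(\widehat P,\mathsf q).
$$

**Proof.** We have $|h_0^*-f_Q|\le r$ on the support of $\mathsf q$. Hence $h_0^*\in H''$, and so $d_\infty^{\widehat P}(f_P,H'')\le\eta_H(f_P,f_Q)-r$. For $h\in H$ and $h''\in H''$, condition (5) and Jensen's inequality give

$$
|\mathcal L_{\mathsf q}(h,h'')-g_{\mathsf q}(h)|\le\mu\,\mathrm E_{\mathsf q}|h''-f_Q|\le\mu\, g_{\mathsf q}(h'')^{1/p}\le\mu r .
$$

Thus $\mathrm{DISC}(\widehat P,g_{\mathsf q})\le\mathrm{disc}_{H''}(\widehat P,\mathsf q)+\mu r$. Adding $\mu$ times the bound on $d_\infty^{\widehat P}$ cancels $r$. ∎

**Corollary 4 (CMM).** *Assume (4) and (5). Let $\lambda>0$ and $R^2=\sup_xK(x,x)<\infty$. For all $x\in\mathcal X$ and $y\in\mathcal Y$, the GDM solution satisfies*

$$
|L(h_{\mathsf Q}(x),y)-L(h^*(x),y)|\le\mu R\sqrt{\frac{\mu\,d_\infty^{\widehat P}(f_P,H'')+\mathrm{DISC}(\widehat P,g_{\mathsf Q})}{\lambda}} .
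$$

*For $L$, $\mathsf q$ and $H''$ as in Theorem 3, the numerator may be replaced by $\mu\,\eta_H(f_P,f_Q)+\mathrm{disc}_{H''}(\widehat P,\mathsf q)$. This applies in particular to the distribution $\mathsf q$ selected by DM.*

**Proof.** By (4) and the reproducing property, the left-hand side is at most $\mu|\langle h_{\mathsf Q}-h^*,K(x,\cdot)\rangle_K|\le\mu R\|h_{\mathsf Q}-h^*\|_K$. Theorem 2 gives the first claim. For any $g$,

$$
\mathrm{DISC}(\widehat P,g)=\sup_{h\in H}\max\{\ell_+(h)-g(h),\;g(h)-\ell_-(h)\},
$$

and for each $h$ the maximum is smallest when $g(h)$ is the midpoint $g_{\mathsf Q}(h)$. Hence $\mathrm{DISC}(\widehat P,g_{\mathsf Q})\le\mathrm{DISC}(\widehat P,g_{\mathsf q})$, and Theorem 3 gives the second claim. ∎

### 4.2 Tightness

Let $\mathcal X$ be a single point and $K=1$, so that hypotheses are real numbers. Take $\mathcal Y=\mathbb R$, $H=[-\Lambda,\Lambda]$ with $\Lambda\ge1$, $\lambda=\frac12$, and $\mathsf U_h=1$ for all $h$.

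Let $L(z,y)=|z-y|$, so that $\mu=1$. Let $f_P=1$, $f_Q=-1$ and $H''=\{0\}$. The objectives $\frac12h^2+|h-1|$ and $\frac12h^2+|h+1|$ are minimized at $h^*=1$ and $h_{\mathsf U}=-1$. The left-hand side of (1) equals $2$, and each term on its right-hand side equals $1$. Neither coefficient can therefore be reduced with the other kept fixed.

## 5 Conclusion

The generalized discrepancy guarantee follows from one convexity inequality, written for the objective with the larger minimum, and one triangle inequality. Compared with the original proof, this removes all differential and sub-differential calculus. Compared with the two-sided quadratic growth argument, which is already short, it removes one of the two halves and the step that combines them. The constants are unchanged, and the same bound also controls the gap between the two optimal values.

## Appendix A. $\mu$-admissibility

This appendix examines the passage from (4) to (5), which the original proof takes for granted. For losses that depend only on the residual, it is valid with the same constant.

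**Lemma 5.** *Let $L(z,y)=\phi(z-y)$ satisfy (4). Then (5) holds at every point $x$ at which two hypotheses of $H$ differ. If $0\in H$ and $H\ne\{0\}$, as for a non-trivial ball centered at the origin, then (5) holds at every $x$.*

**Proof.** Suppose that the interval $I=\{h(x):h\in H\}$ has positive length, and let $z\in I$. For some $\delta>0$, $I$ contains $[z,z+\delta]$ or $[z-\delta,z]$. Let $y$ and $y'=y+s$ be labels with $0\le s\le\delta$. In the first case write $L(z,y)=L(z+s,y')$, and in the second write $L(z,y')=L(z-s,y)$. Either way, (4) gives $|L(z,y)-L(z,y')|\le\mu s$. Since $\mathcal Y$ is an interval, subdivision extends this to all pairs of labels.

Now suppose that $0\in H$ and $H\neq\{0\}$. At a point where all hypotheses agree, the only prediction is $z=0$. This value has already been covered, because $0\in I$ at any point where two hypotheses differ. ∎

For these losses, (4) implies (1) whatever the convex set $H$. Indeed, at each target point where all hypotheses agree, replace $f_P(x)$ by their common value. This changes $F$ by a constant on $H$, leaves the minimizers and $\mathrm{DISC}$ unchanged, and does not increase $d_\infty^{\widehat P}$. The instances of (5) used in Theorem 2 are then trivial at those points, and Lemma 5 supplies them at all the others.

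For a general jointly convex loss, (4) does not imply (1).

**Example 6.** Take $\mathcal X$, $\mathcal Y$, $K$, $H$, $\lambda$ and $\mathsf U$ as in Section 4.2. The loss $L(z,y)=|z-4y|$ is jointly convex and satisfies (4) with $\mu=1$. Let $f_P=\frac14$, $f_Q=0$ and $H''=\{0\}$. Then $F(h)=\frac12h^2+|h-1|$ and $G(h)=\frac12h^2+|h|$, so $h^*=1$ and $h_{\mathsf U}=0$. Moreover, $\mathrm{DISC}(\widehat P,\mathsf U)=0$ and $d_\infty^{\widehat P}(f_P,H'')=\frac14$. With $\mu=1$, inequality (1) would read $\frac12\le\frac14$. Some control of the loss in its second argument, such as (5), is therefore needed in any proof of the theorem.
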